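\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the VC dimension of group convolutional neural networks\\ over arbitrary representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The upper bound of Sepliarskaia, Langer and Schmidt-Hieber on the VC dimension of ReLU group convolutional neural networks contains the logarithm of the group order $r$. The known lower bounds need inputs with $r$ freely chosen coordinates, although a group can be far larger than the data on which it acts. We show that the factor $\log r$ cannot be reduced for any finite group and any faithful representation of dimension $n\geq 2$. With two layers and $m\geq3$ filters, the VC dimension is $mn\log(mr)$ up to universal constants, and this many examples are needed even if the inputs are standard Gaussian. In particular, averaging a network with three hidden neurons over all permutations of its inputs raises its VC dimension from $O(n)$ to order $n^2\log n$. For deep networks with pointwise and constant kernels, $W\gtrsim n$ parameters and $L\leq W^{0.99}$ layers, the order is $WL\log(rW)$, again for every group and every faithful representation.
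\end{abstract}

\section{Introduction}

Group convolutional neural networks (GCNNs) evaluate each filter in all of its transformed versions and pool the results \citep{CW16}. Their output is invariant, and their number of parameters need not grow with the group. For linear models, invariance is known to be statistically favourable. It improves the sample complexity of kernel methods \citep{BVB21}, and the capacity of an invariant linear readout is only the dimension of the fixed subspace \citep{FBTP21}.

For ReLU networks the size of the group has a cost. \citet{PS24} constructed two-parameter GCNNs with Vapnik--Chervonenkis (VC) dimension about $\log_2 r$, where $r$ is the order of the group. For $W$ parameters and $L$ layers, \citet{SLS24} bounded the VC dimension, up to constants, by that of a deep feedforward network (DNN) plus an extra term. This term is $W\log r$ in their lower bound and $WL\log r$ in their upper bound.

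Both lower bounds use inputs that are at least as large as the group. In \citet{PS24}, the group must have a free orbit on the set of pixels. In \citet{SLS24}, an input is an arbitrary function on the group, and each labeling of the shattered set is assigned its own group element. Neither argument applies to the $n!$ permutations of $n$ coordinates, to their $2^n$ sign changes, or to $r$ rotations of a point in the plane. One might hope that in such cases $\log r$ can be replaced by the logarithm of the input dimension.

We show that no such improvement is possible, whatever the group. For every finite group of orthogonal $n\times n$ matrices with $n\geq 2$, the upper bound of \citet{SLS24} is attained on inputs from $\R^n$, up to a universal constant. This holds for two-layer networks, where the lower bound persists under Gaussian inputs. It also holds for deep networks, where it shows that the factor $L$ in $WL\log r$ is necessary.

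Besides these two papers, the closest work is that of \citet{YSL26}. They prove a lower bound of order $WL\log(TW/L)$ for hard-attention transformers with context length $T$. Our deep construction uses their scheme of reading one large digit per layer, which extends the bit extraction of \citet{BMM98} and \citet{BHLM19}. Their inputs, too, contain a table of all labelings, and our task is to do without one. \citet{CMK19} showed that unions of $k$ half-spaces in $\R^n$, $n\geq4$, have VC dimension of order $kn\log k$. There all half-spaces are chosen freely, whereas here one filter fixes a whole orbit. Other results on invariant networks concern norm-based bounds \citep{BC24}, computational hardness \citep{KLLJW24}, and the size needed to interpolate a given data set \citep{DFG26}.

\section{GCNNs}

\subsection{Groups and lifted inputs}

Throughout, $n\geq2$ and $G$ is a finite subgroup of the orthogonal group $O(n)$, with order $r$ and identity $I$. This covers all faithful real representations of finite groups in dimension at least two, because a change of basis makes such a representation orthogonal and only reparametrizes the inputs and filters. An input $x\in\R^n$ enters the network through its \emph{lift}
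\[
f_x:G\to\R^n,\qquad f_x(g):=g^{-1}x .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\#$ for cardinality. Logarithms are to base two. The notation $A\lesssim B$ means $A\leq CB$ for a universal constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. In particular, implied constants never depend on $G$ or $n$.

\subsection{GCNN architecture}

We use the architecture of \citet{SLS24}. For functions $\mathcal K,f:G\to\R$, put $(\mathcal K*f)(g):=\sum_{g'\in G}\mathcal K(g^{-1}g')f(g')$, and let $\sigma(t):=\max\{t,0\}$. The feature maps $h_{0,1},\dots,h_{0,m_0}$ are the $m_0=n$ coordinates of $f_x$. Layer $\ell=1,\dots,L$ has $m_\ell$ channels,
\[
h_{\ell,j}=\sigma\Big(\sum_{i=1}^{m_{\ell-1}}\mathcal K_{\ell,i,j}*h_{\ell-1,i}-b_{\ell,j}\Big),\qquad j=1,\dots,m_\ell ,
\]
and the network returns $\sum_j\sum_{g\in G}h_{L,j}(g)$. Each kernel is a trainable linear combination of $k$ fixed basis functions, so the number of parameters is $\sum_\ell m_\ell(km_{\ell-1}+1)$. We only need the two basis functions
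\[
\mathtt K_1:=\mathbf 1(\,\cdot=I),\qquad \mathtt K_2:\equiv1 .
\]
The first acts pointwise and the second sums a feature map over the group. For $k\in\{1,2\}$, let $\cH_G(k,m_1,\dots,m_L)$ be the class of functions on $\R^n$ obtained with the first $k$ of them.

\subsection{Group averaging as a specific case of GCNNs}

The two-layer class $\cH_G(1,m,1)$ consists of the functions
\begin{equation}\label{eq:two}
x\mapsto\sum_{g\in G}\sigma\Big(\sum_{j=1}^m v_j\,\sigma\big(\ip{gw_j}{x}-b_j\big)-b\Big),\qquad w_j\in\R^n,\quad v_j,b_j,b\in\R .
\end{equation}
Its first layer is the usual lifting convolution with filters $w_j$. Up to the factor $r$, \eqref{eq:two} is the average over $G$ of a DNN with $m$ hidden neurons. For the group of all permutation matrices, this averaging is known as Janossy pooling \citep{MSRR19}.

\section{VC dimension of GCNNs with lifted inputs}

\begin{definition}[VC dimension]
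For a class $\cH$ of real-valued functions, let $\sign(\cH)$ be the class of classifiers $\sign(h-b)$ with $h\in\cH$ and $b\in\R$, where $\sign(0):=-1$. A finite set is shattered if these classifiers realize all of its labelings. The largest size of a shattered set is denoted by $\VC(\cH)$.
\end{definition}

Theorem 3.3 of \citet{SLS24} implies that a GCNN with $W$ parameters and $L$ layers satisfies
\begin{equation}\label{eq:upper}
\VC\lesssim WL\log\Big(2r\sum_{\ell=1}^Lm_\ell\Big).
\end{equation}
This holds for any kernel basis and for arbitrary input functions on $G$, and hence for lifted inputs. All upper bounds below are instances of \eqref{eq:upper}. Our contribution is the lower bounds.

\begin{theorem}[Two layers]\label{thm:two}
There are universal constants $c,\varepsilon_0>0$ such that the following holds for all $n\geq2$, all finite $G\leq O(n)$ and all $m\geq3$.
\begin{enumerate}
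\item[(i)] $\VC\big(\cH_G(1,m,1)\big)\asymp mn\log(mr)$.
\item[(ii)] The class $\sign(\cH_G(1,m,1))$ contains at least $(mr)^{cmn}$ classifiers, any two of which disagree with probability at least $\varepsilon_0$ on a standard Gaussian input.
\end{enumerate}
\end{theorem}

A large VC dimension only says that some input distribution is hard. By part (ii), the standard Gaussian distribution is hard for every group.

\begin{corollary}[Gaussian inputs]\label{cor:gauss}
Suppose that a learning rule receives $M$ independent standard Gaussian inputs with their noiseless labels. If, for every target in $\sign(\cH_G(1,m,1))$, its error is below $\varepsilon_0/2$ with probability at least $1/2$, then $M\geq c\,mn\log(mr)-1$.
\end{corollary}

Before averaging, the DNN in \eqref{eq:two} has VC dimension $O(mn\log m)$. Averaging therefore multiplies the VC dimension by a factor of order $1+\log r/\log m$, regardless of the structure of the group. For $m=3$ we obtain the following orders.

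\begin{center}
\begin{tabular}{lcc}
\hline
Group & before averaging & after averaging\\
\hline
cyclic shifts of $n$ coordinates & $n$ & $n\log n$\\
sign changes of $n$ coordinates & $n$ & $n^2$\\
permutations of $n$ coordinates & $n$ & $n^2\log n$\\
$r\geq2$ rotations of the plane & $1$ & $\log r$\\
\hline
\end{tabular}
\end{center}

Invariance can also be enforced by mapping each input to a fixed representative of its orbit, for example by sorting. This never increases the VC dimension. For permutations, the two methods thus differ by a factor at least of order $n\log n$ when applied to the same DNN.

For deep networks, let $\VC_{W,L}(G)$ be the largest VC dimension of a class $\cH_G(2,m_1,\dots,m_\ell)$ with $\ell\leq L$ layers and at most $W$ parameters.

\begin{theorem}[Deep networks]\label{thm:deep}
There is a universal constant $C_0$ such that, for all $n\geq2$, all finite $G\leq O(n)$, all $L\geq C_0$ and all $W\geq C_0(n+L)$,
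\[
WL\log(rW/L)\lesssim\VC_{W,L}(G)\lesssim WL\log(rW).
\]
If also $L\leq W^{0.99}$, then $\VC_{W,L}(G)\asymp WL\log W+WL\log r$.
\end{theorem}

Every network with $n$ inputs and $L$ layers has at least $n+L$ parameters, so the condition on $W$ is minimal up to the constant. The range $L<W^{0.99}$ is that of Corollary 3.4 in \citet{SLS24}. For the kernels $\mathtt K_1,\mathtt K_2$, the gap between their two bounds therefore closes at the upper end, already for rotations acting on a single point of the plane.

\section{Proof sketch of Theorem \ref{thm:two}}\label{sec:two}

This section and the next state the lemmas and deduce the theorems from them. All new lemmas are proved in the supplementary material. We do not write down a shattered set, but obtain one from the following packing bound.

\begin{lemma}[{\citealp[Corollary 1]{H95}}]\label{lem:haussler}
Suppose that a class of VC dimension $V$ contains $N$ classifiers that pairwise disagree with probability at least $\varepsilon$ under some distribution. Then $N\leq e(V+1)(2e/\varepsilon)^V$.
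\end{lemma}

If $N\geq2$, then $V\geq1$. So for a universal $\varepsilon$ the lemma gives $V\gtrsim\log N$.

Our classifiers are unions of thin slabs. For $\delta>0$, a vector $z\in\R^n$ and a finite set $Y\subset\R^n$ of filters, put
\[
S(z):=\{x\in\R^n:|\ip zx-1|<\delta\},\qquad E(Y):=\bigcup_{y\in GY}S(y),
\]
where $GY$ is the union of the orbits of the filters. The hat function
\[
\Lambda_\delta(t):=\sigma(t+\delta)-2\sigma(t)+\sigma(t-\delta)=\max\{\delta-|t|,0\}
\]
uses three neurons. If $3\,\#Y\leq m$, then $\sum_{g\in G}\sum_{w\in Y}\Lambda_\delta(\ip{gw}x-1)$ is of the form \eqref{eq:two}, and it is positive exactly on $E(Y)$.

Probabilities of slabs refer to a standard Gaussian $x$. We take $\delta$ of order $1/(mr)$ and estimate the probability of $E(Y)\setminus E(Y')$ by the second moment method. Two slabs $S(y)$ and $S(z)$ meet with probability at most of order $\delta^2/|y-z|$, so we have to control how the points of an orbit cluster. The argument is different below and above the scale
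\[
\tau:=\min_{g\in G\setminus\{I\}}\|g-I\|\qquad(\tau:=2\text{ if }r=1).
\]

If $\tau\leq1$, let $g_*$ attain this minimum. By the normal form of orthogonal matrices, $g_*=\exp(\theta X)$, where $X$ is skew-symmetric, $\|X\|=1$, $0<\theta\leq\pi/3$ and $\tau=2\sin(\theta/2)\asymp\theta$. If $\tau>1$, let $X$ be any skew-symmetric matrix of norm one.

Next, decompose $\R^n$ into an orthogonal sum of irreducible invariant subspaces, keep one summand from each isomorphism class, and call their sum $U$. The subgroup $G^+:=\{g\in G:\det(g|_U)=1\}$ has index at most two.

\begin{definition}[Good filter]
A vector $w\in\R^n$ is good if $|w|\leq10$, $|Xw|\geq1/10$, $gw\neq w$ for all $g\in G\setminus\{I\}$, and
\begin{equation}\label{eq:good}
\sum_{g\in G^+\setminus\{I\}}\frac{\mathbf 1(|gw-w|\leq2\tau)}{|gw-w|}\leq10^4\,r .
\end{equation}
\end{definition}

Condition \eqref{eq:good} controls the distances below $\tau$. A character estimate shows that good filters are plentiful.

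\begin{lemma}\label{lem:good}
There is a probability measure $\nu$ on $\R^n$ that gives mass at most $(3\rho)^n$ to every ball of radius $\rho$, and such that, for $\nu$-almost every $w$, all multiples $\lambda w$ with $1\leq\lambda\leq2$ are good.
\end{lemma}

Above the scale $\tau$ an orbit may follow a curve, and then the plain second moment is too large. For rotations of the plane it loses a factor $\log r$. The loss comes from inputs $x$ for which the curve is almost tangent to the hyperplane $\{y:\ip yx=1\}$, and we discard these inputs. For a good filter $w$, a point $y=gw$ of its orbit and $0<\kappa\leq1/2$, define
\[
u_y:=\frac{gXw}{|Xw|},\qquad S^\circ(y):=S(y)\cap\{x:|\ip{u_y}x|\geq\kappa\}.
\]

\begin{lemma}\label{lem:orbit}
Let $w$ be good and $0<\delta\leq1/(2r)$. For every $z\in\R^n$,
\[
\sum_{y\in Gw}\PP\big(S(z)\cap S^\circ(y)\big)\lesssim\delta\Big(\frac{\delta r}{\kappa}+\min\Big\{1,\frac{\delta}{\dist(z,Gw)}\Big\}\Big).
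\]
\end{lemma}

To use several filters, we keep their orbits apart. For an integer $q\geq1$, call a set $Y$ of at most $q$ good filters \emph{$q$-spread} if
\begin{equation}\label{eq:spread}
\sum_{w'\in Y\setminus\{w\}}\ \sum_{g\in G}\frac1{|w-gw'|}\leq24qr\qquad\text{for all }w\in Y .
\end{equation}
The orbits of its filters are then disjoint. We say that $Y$ is \emph{far from} $Y'$ if at least $q/4$ filters of $Y$ have distance at least $\eta:=1/(1536\,qr)$ from $GY'$. The set $Y'$ may be empty, in which case all these distances are infinite.

\begin{lemma}\label{lem:sep}
There are universal constants $\varepsilon,\varepsilon_0\in(0,1/4]$ with the following property. If $\delta=\varepsilon/(qr)$, the sets $Y$ and $Y'$ are $q$-spread, and $Y$ is far from $Y'$, then $\PP(E(Y)\setminus E(Y'))\geq\varepsilon_0$.
\end{lemma}

\begin{lemma}\label{lem:many}
There are $N\geq(2qr)^{nq/8}$ $q$-spread sets $Y_1,\dots,Y_N$ such that $Y_j$ is far from $Y_i$ whenever $i<j$.
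\end{lemma}

Now take $q=\lfloor m/3\rfloor$, so that $q\geq m/5$ and $(2qr)^3\geq mr$. The classifiers with positive sets $E(Y_1),\dots,E(Y_N)$ prove part (ii) of Theorem \ref{thm:two}. Part (i) follows from Lemma \ref{lem:haussler} and \eqref{eq:upper}.

\section{Proof sketch of Theorem \ref{thm:deep}}

Each of about $W$ parameters will store about $L$ digits from $\{0,\dots,r-1\}$. A sum over the group can extract one such digit in a bounded number of layers. The difficulty is to turn a digit into about $\log r$ independent labels, since the input has no room for a table of labelings. We replace the table by a one-dimensional projection of an orbit.

Call a finite set $A\subset\R$ \emph{thick} if $\{b\in[0,1]:\dist(b,A)\leq1/\#A\}$ has Lebesgue measure at least $\varepsilon_0/2$. The grid $\{1/s,2/s,\dots,1\}$ is thick. Lemma \ref{lem:sep} provides a second example.

\begin{lemma}\label{lem:thick}
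There are $w,x_0\in\R^n$ such that the $r$ numbers $p_g:=\ip{gw}{x_0}$, $g\in G$, are distinct and form a thick set.
\end{lemma}

We know little else about these numbers, but thickness is enough. The next lemma uses the pairwise independence of random affine maps, as in universal hashing \citep{CW79}.

\begin{lemma}\label{lem:hash}
Let $A$ be thick with $s:=\#A\geq2$. There are $\omega>0$ and $B\gtrsim\log s$ pairs $(\alpha_i,\beta_i)\in[0,1]\times[-4,3]$ such that every subset of $\{1,\dots,B\}$ is of the form
\[
\{i:\dist(\alpha_id+\beta_i,A)<\omega\}\qquad\text{for some }d\in\{0,\dots,s-1\}.
\]
\end{lemma}

An input now only has to specify a parameter, the position of a digit, and a pair $(\alpha_i,\beta_i)$. This fits into a small perturbation of two coordinates of $x_0$. Using either the projected orbit or the grid as the set $A$ gives the two parts of the last lemma.

\begin{lemma}\label{lem:net}
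There is a universal constant $C_1$ such that, for all integers $J,T\geq1$, there are classes $\cH_G(2,m_1,\dots,m_\ell)$ with $\ell\leq C_1T$ layers and
\begin{enumerate}
\item[(a)] at most $C_1(n+J+T)$ parameters and VC dimension $\gtrsim JT\log r$, if $r\geq2$;
\item[(b)] at most $C_1(n+J+Ts^2)$ parameters and VC dimension $\gtrsim JT\log s$, for any integer $s\geq2$.
\end{enumerate}
\end{lemma}

Let $C_0:=\max\{3C_1,12\}$, and choose $T=\lfloor L/C_1\rfloor$, $J=\lfloor W/(3C_1)\rfloor$ and $s=\lfloor\sqrt{W/(3L)}\rfloor\geq2$. Both classes have at most $L$ layers and at most $W$ parameters. Hence $\VC_{W,L}(G)\gtrsim WL\max\{\log r,\log(W/L)\}$. Together with \eqref{eq:upper}, this proves Theorem \ref{thm:deep}.

\section{Conclusion}

The factor $\log r$ in the VC dimension of ReLU GCNNs does not require high-resolution data. It appears at full strength in every faithful representation of dimension at least two, it is visible under Gaussian inputs, and with constant kernels it is multiplied by the depth. An improvement of \eqref{eq:upper} must therefore restrict something other than the group or the representation, such as the kernels, the weights or the input distribution.

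Our results compare whole hypothesis classes. They do not say that averaging makes a particular invariant target harder to learn. Our classifiers also use slabs of width about $1/(mr)$, so they are compatible with bounds that assume a margin and bounded weights. The cases $m=1$ and $m=2$ of Theorem \ref{thm:two} remain open.

\appendix
\section{Supplementary material}

\subsection{Proof of Theorem \ref{thm:two}}

We use $\tau,g_*,\theta,X,U$ and $G^+$ from Section \ref{sec:two}. Let $D:=\dim U$, let $\chi(g)$ be the trace of $g|_U$, and define
\[
\Delta(g)^2:=\frac1D\big\|(g-I)|_U\big\|_F^2=2-\frac{2\chi(g)}D ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The normal matrix $g-I$ has the same set of eigenvalues on $U$ as on $\R^n$. Hence
\begin{equation}\label{eq:norms}
\|g-I\|/\sqrt D\leq\Delta(g)\leq\|g-I\| .
\end{equation}

\begin{lemma}\label{lem:char}
We have $\sum_{g\in G\setminus\{I\}}\Delta(g)^{-2}\leq82\,r/\tau$.
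\end{lemma}

\begin{proof}
The average of $\chi^2$ over $G$ is the dimension of the space of linear maps on $U$ that commute with $G$. The irreducible summands of $U$ are pairwise non-isomorphic. By Schur's lemma, such a map preserves each summand and is determined on it by its value at one nonzero vector. The average is therefore at most $D$. By Markov's inequality, the set $G_0:=\{g:\Delta(g)\leq1\}=\{g:\chi(g)\geq D/2\}$ has at most $4r/D$ elements.

Let $G_0(\rho):=\{g\in G_0:\|g-I\|\leq\rho\}$. We claim that
\begin{equation}\label{eq:growth}
\#G_0(\rho)\leq40\,r\rho/D\qquad\text{for all }\rho\geq\tau .
\end{equation}
This is clear for $\rho\geq1/10$, so let $\tau\leq\rho<1/10$. The sequence $\|g_*^k-I\|$, $k\geq0$, starts at $0$ and changes by at most $\tau$ in each step. It reaches a value of at least $1$, because some power of $g_*$ rotates a plane by an angle in $[\pi/3,2\pi/3]$. So for every integer $0\leq j\leq1/(8\rho)$ there is a power $g_j$ of $g_*$ with $4j\rho\leq\|g_j-I\|\leq(4j+1)\rho$. Every $g\in g_jG_0(\rho)$ then satisfies
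\[
(4j-1)\rho\leq\|g-I\|\leq(4j+2)\rho\leq1 .
\]
Thus the sets $g_jG_0(\rho)$ are disjoint, and by \eqref{eq:norms} they lie in $G_0$. There are at least $1/(8\rho)$ of them, which proves \eqref{eq:growth}.

By \eqref{eq:norms} and \eqref{eq:growth},
\[
\sum_{g\in G_0\setminus\{I\}}\Delta(g)^{-2}\leq D\sum_{g\in G_0\setminus\{I\}}\|g-I\|^{-2}\leq D\int_\tau^\infty\frac{2\,\#G_0(\rho)}{\rho^3}\,d\rho\leq\frac{80r}\tau .
\]
The elements outside $G_0$ contribute at most $r\leq2r/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
Choose a unit vector $v_0$ with $|Xv_0|=1$. Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussians in $\R^n$, $U$ and $\R$, respectively, and set
\[
w:=\xi_1/\sqrt n+\xi_2/\sqrt D+\xi_3v_0 .
\]
Because of the first summand, $w$ has a density bounded by $(n/2\pi)^{n/2}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so every ball of radius $\rho$ has probability at most $(\sqrt e\,\rho)^n$. Almost surely, $gw\neq w$ for all $g\neq I$. Since $\EE|w|^2=3$, we have $\PP(|w|>5)\leq0.12$. The variable $\ip{Xw}{Xv_0}$ is the sum of $\xi_3$ and an independent term, so $\PP(|Xw|<1/10)\leq0.08$.

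Fix $g\in G^+\setminus\{I\}$ and put $Z:=|gw-w|$. As $\det(g|_U)=1$, the eigenvalue $-1$ of $g|_U$ has even multiplicity. The nonzero singular values of $(g-I)|_U/\sqrt D$ therefore come in equal pairs $s_1,s_1,s_2,s_2,\dots$, with $2\sum_is_i^2=\Delta(g)^2$. For a standard normal $\xi$, any $\mu\in\R$ and any $t\geq0$, we have $\EE\exp(-t(\xi+\mu)^2)\leq(1+2t)^{-1/2}$. Projecting $gw-w$ onto $U$ and conditioning on $\xi_1$ and $\xi_3$, we get
\[
\PP(Z\leq\rho)\leq e\,\EE\exp(-Z^2/\rho^2)\leq e\prod_i\Big(1+\frac{2s_i^2}{\rho^2}\Big)^{-1}\leq\frac{e\rho^2}{\Delta(g)^2}.
\]
Consequently,
\[
\EE\,\frac{\mathbf 1(Z\leq2\tau)}Z=\int_0^\infty\PP\big(Z\leq\min\{2\tau,1/t\}\big)\,dt\leq\frac{4e\tau}{\Delta(g)^2}.
\]
By Lemma \ref{lem:char}, the left side of \eqref{eq:good} has expectation at most $328\,e\,r<900\,r$. Hence \eqref{eq:good} fails with probability at most $0.09$.

So with probability at least $1/2$, the filter $w$ is good and $|w|\leq5$. On this event $\lambda w$ is good for all $\lambda\in[1,2]$, since scaling up does not increase any term in \eqref{eq:good}. Let $\nu$ be the law of $w$ conditioned on this event. A ball of radius $\rho$ has $\nu$-mass at most $2(\sqrt e\,\rho)^n\leq(3\rho)^n$.
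\end{proof}

For the next three proofs, let $\delta\leq1/2$ and let $y$ lie in the orbit of a good filter. Then $1/10\leq|y|\leq10$. Since $X$ is skew-symmetric, $u_y$ is a unit vector orthogonal to $y$, and so $\ip{u_y}x$ is independent of $\ip yx$. It follows that
\begin{equation}\label{eq:one}
\PP(S(y))\asymp\delta,\qquad\PP\big(S(y)\setminus S^\circ(y)\big)\leq\kappa\,\PP(S(y)),\qquad\PP(S^\circ(y))\asymp\delta .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $z\in\R^n$ and $v:=z-y$. Then
\begin{align}
\PP\big(S(z)\cap S(y)\big)&\lesssim\delta\min\{1,\delta/|v|\},\label{eq:paira}\\
\PP\big(S(z)\cap S^\circ(y)\big)&\lesssim\frac{\delta^2}{\kappa}\cdot\frac{\dist(v,\R u_y)+\delta}{|v|^2}\qquad(v\neq0).\label{eq:pairb}
\end{align}
\end{lemma}

\begin{proof}
We may assume $v\neq0$. Condition on $\ip yx=t$, where $|t-1|<\delta$. By \eqref{eq:one}, it suffices to bound the conditional probabilities by the right sides divided by $\delta$. Conditionally, $x$ is the sum of $ty/|y|^2$ and a standard Gaussian in $y^\perp$. Since $t/|y|\asymp1$, every linear form $\ip{v'}x$ is Gaussian with second moment $\asymp|v'|^2$. Moreover, $x\in S(z)$ implies $|\ip vx|<2\delta$.

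Let $\mu$ and $s^2$ be the mean and variance of $\ip vx$, so that $\max\{|\mu|,s\}\asymp|v|$. If $s\geq|\mu|$, the density of $\ip vx$ is at most $1/s$. If $|\mu|>\max\{s,4\delta\}$, the interval $(-2\delta,2\delta)$ has distance at least $|\mu|/2$ from the mean, and there the density is at most $1/|\mu|$, whatever the variance. In the remaining case $|v|\lesssim\delta$. In all three cases $\PP(|\ip vx|<2\delta)\lesssim\delta/|v|$, which gives \eqref{eq:paira}.

Now write $v=\lambda u_y+v'$ with $v'\perp u_y$, so that $|v'|=\dist(v,\R u_y)$. If $|v'|\geq|v|/2$, then \eqref{eq:pairb} follows from \eqref{eq:paira}. Otherwise $|\lambda|\geq|v|/2$. The variable $\xi:=\ip{u_y}x$ is standard normal and independent of $R:=\ip{v'}x$, and $\EE|R|\lesssim|v'|$. On $S(z)\cap S^\circ(y)$ we have
\[
|\lambda\xi+R|<2\delta\qquad\text{and}\qquad|R|+2\delta\geq\kappa|\lambda| .
\]
Given $R$, the first event has probability at most $2\delta/|\lambda|$. By Markov's inequality, the second has probability $\lesssim(|v'|+\delta)/(\kappa|\lambda|)$. Multiplying these bounds gives \eqref{eq:pairb}.
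\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
We split the sum according to the distance from $y$ to $z$.

\emph{Case 1: points with $|y-z|\leq\tau$.} Treat each of the at most two left cosets of $G^+$ separately. In one coset, choose $g_0$ such that $y_0=g_0w$ is closest to $z$. By \eqref{eq:paira}, the term of $y_0$ is $\lesssim\delta\min\{1,\delta/\dist(z,Gw)\}$. Any other point under consideration is $y=g_0gw$ with $g\in G^+\setminus\{I\}$, and
\[
|gw-w|=|y-y_0|\leq2|y-z|\leq2\tau .
\]
By \eqref{eq:paira} and \eqref{eq:good}, these points contribute $\lesssim\delta^2r$.

\emph{Case 2: points with $|y-z|>\tau$.} If $\tau>1$, each term is $\lesssim\delta^2$ by \eqref{eq:paira}, and we are done. Let $\tau\leq1$, and let $o$ be the order of $g_*$. Then $o\theta\geq2\pi$, and in particular $\delta\leq\theta$. Cut every left coset of the cyclic group generated by $g_*$ into blocks $\{gg_*^k:0\leq k<b\}$. We take $b=\lfloor1/(100\theta)\rfloor+1$, except that one block per coset may be shorter. A coset has at most $100\,o\theta+1\lesssim o\theta$ blocks, so there are $\lesssim r\theta$ blocks in total.

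Fix a block. Its orbit points are $y_k=y(k\theta)$, where $y(t):=g\exp(tX)w$. The derivative $y'(k\theta)$ is parallel to $u_{y_k}$. Since $w$ is good, $|y'|\geq1/10$ and $|y''|\leq10$. Choose $k_0$ such that $y_{k_0}$ is closest to $z$, and put $\rho:=|y_{k_0}-z|$ and $t_k:=|k-k_0|\theta\leq1/100$. Taylor expansion at $k\theta$ gives
\[
|y_k-y_{k_0}|\geq\frac{t_k}{10}-5t_k^2\geq\frac{t_k}{20},\qquad\dist(z-y_k,\R u_{y_k})\leq\rho+5t_k^2 .
\]
For the points of Case 2, it follows that $|z-y_k|\geq\max\{\rho,\tau,t_k/40\}\gtrsim\rho+\theta+t_k$. By \eqref{eq:pairb}, their contribution from this block is at most a constant times
\[
\frac{\delta^2}\kappa\sum_{k=0}^{b-1}\frac{\rho+\theta+t_k^2}{(\rho+\theta+t_k)^2}\leq\frac{\delta^2}\kappa\Big(b+2\sum_{j\geq0}\frac{\rho+\theta}{(\rho+\theta+j\theta)^2}\Big)\leq\frac{\delta^2}\kappa\Big(b+\frac4\theta\Big).
\]
The block sizes add up to $r$ and there are $\lesssim r\theta$ blocks. The total is therefore $\lesssim\delta^2r/\kappa$.
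\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Let $\varepsilon\leq1/4$ and $\kappa:=\sqrt\varepsilon$. The implied constants below do not depend on $\varepsilon$. For a nonempty $q$-spread set $Y$ and any $z\in\R^n$, we first show
\begin{equation}\label{eq:multi}
\sum_{y\in GY}\PP\big(S(z)\cap S^\circ(y)\big)\lesssim\delta\Big(\sqrt\varepsilon+\min\Big\{1,\frac\delta{\dist(z,GY)}\Big\}\Big).
\end{equation}
Let $y_0\in GY$ be closest to $z$. Lemma \ref{lem:orbit} bounds the contribution of the orbit of $y_0$. Every point $y$ of another orbit satisfies $|y-z|\geq|y-y_0|/2$. By \eqref{eq:paira} and \eqref{eq:spread}, these points contribute $\lesssim\delta^2qr=\delta\varepsilon$. This proves \eqref{eq:multi}.

Let $Z\subset Y$ be the set of filters at distance at least $\eta$ from $GY'$. All points of $GZ$ are at distance at least $\eta$ from $GY'$, and $qr/4\leq\#GZ\leq qr$. Let $H(x)$ be the number of $z\in GZ$ with $x\in S^\circ(z)$. By \eqref{eq:one}, $\EE H\gtrsim\varepsilon$. Summing \eqref{eq:multi} over $z\in GZ$ gives $\EE H^2\lesssim\varepsilon$. By the Cauchy--Schwarz inequality,
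\[
\PP(H>0)\geq(\EE H)^2/\EE H^2\gtrsim\varepsilon .
\]
Next, \eqref{eq:one}, \eqref{eq:multi} for $Y'$, and $\delta/\eta=1536\,\varepsilon$ give
\[
\PP\big(\{H>0\}\cap E(Y')\big)\leq\sum_{z\in GZ}\sum_{y\in GY'}\PP\big(S(z)\cap S^\circ(y)\big)+\sum_{y\in GY'}\PP\big(S(y)\setminus S^\circ(y)\big)\lesssim\varepsilon^{3/2}.
\]
Since $\{H>0\}\subset E(Y)$, we obtain $\PP(E(Y)\setminus E(Y'))\geq c'\varepsilon-C'\varepsilon^{3/2}$ for universal $c',C'>0$. A sufficiently small universal $\varepsilon$ makes the right side positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:many}]
Draw $w_1,\dots,w_q$ independently from the measure $\nu$ of Lemma \ref{lem:good}. Almost surely they are good and distinct. Since $n\geq2$, for every fixed $z$,
\[
\EE\,\frac1{|w_i-z|}\leq\int_0^\infty\min\{1,9/t^2\}\,dt=6 .
\]
Hence $\sum_{j\neq i}\sum_g|w_i-gw_j|^{-1}$ exceeds $24qr$ with probability at most $1/4$. Remove every $w_i$ for which this happens. The remaining set $Y$ is $q$-spread, and by Markov's inequality $\#Y\geq q/2$ with probability at least $1/2$.

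Put $Q:=2qr$, so that $3\eta=2^{-8}/Q$. Fix a set $Y'$ of at most $q$ filters. Each $w_i$ lies within $\eta$ of $GY'$ with probability at most $Q(3\eta)^n\leq2^{-16}Q^{-n/2}$. The probability that this happens for at least $q/4$ indices is at most
\[
2^q\big(2^{-16}Q^{-n/2}\big)^{q/4}\leq\tfrac18Q^{-nq/8}.
\]
Suppose that fewer than $Q^{nq/8}$ sets have been chosen so far. Then $Y$ is far from all of them with probability at least $1/2-1/8$, so the list can be extended.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
We use the counting argument of \citet{BI91}. Draw the target uniformly from the $N\geq(mr)^{cmn}$ classifiers of Theorem \ref{thm:two}(ii). Fix the $M$ inputs and the internal randomness of the rule. The rule then has at most $2^M$ possible outputs, and each of them has error below $\varepsilon_0/2$ for at most one target. The probability of success is thus at most $2^M/N$, which forces $2^M\geq N/2$.
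\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}

\begin{proof}[Proof of Lemma \ref{lem:thick}]
By Lemma \ref{lem:good}, there is $w$ such that $w/b$ is good for every $b\in[1/2,1]$. Apply Lemma \ref{lem:sep} with $q=1$, $Y=\{w/b\}$ and $Y'=\emptyset$. With probability at least $\varepsilon_0$, some $g\in G$ satisfies $|\ip{gw}x-b|\leq1/r$. By Fubini's theorem, the set of $b\in[1/2,1]$ with this property has expected measure at least $\varepsilon_0/2$. Its measure is therefore at least $\varepsilon_0/2$ with positive probability. The vectors $gw$ are distinct, so the numbers $\ip{gw}x$ are almost surely distinct. Any $x_0$ with both properties will do.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Let $A_0$ be a maximal subset of $A\cap[-1,2]$ with mutual distances at least $1/s$. Every $b\in[0,1]$ within $1/s$ of $A$ is within $2/s$ of $A_0$. Thickness thus gives $\#A_0\geq\varepsilon_0s/8$.

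Put $K:=112/\varepsilon_0$. Call $a\in A_0$ crowded if, for some $\rho\geq1/s$, the interval $[a-\rho,a+\rho]$ contains more than $Ks\rho$ points of $A$. Choose one such interval for each crowded point. By the Vitali covering lemma, there is a disjoint subfamily, with radii $\rho_j$, whose threefold enlargements cover all crowded points. Disjointness gives $\sum_j\rho_j\leq1/K$. The $j$-th enlargement contains at most $6\rho_js+1\leq7\rho_js$ points of $A_0$. So at most $7s/K=\varepsilon_0s/16$ points are crowded, and the set $A_1$ of the other points of $A_0$ has at least $\varepsilon_0s/16$ elements.

Let $\omega:=1/(12Ks)$. Draw $\alpha$ uniformly from $[1/s,2/s]$ and, independently, $\beta$ uniformly from $[-4,3]$. Fix distinct $d,d'\in\{0,\dots,s-1\}$, and put $u:=\alpha d+\beta$ and $u':=\alpha d'+\beta$. Since $0\leq\alpha d\leq2$, the pair $(u,\alpha)$ has constant density $s/7$ on $[-2,3]\times[1/s,2/s]$. In particular,
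\[
\PP\big(\dist(u,A_1)<\omega\big)=2\omega\,\#A_1/7\gtrsim1 .
\]
Condition on a value of $u$ within $\omega$ of some $a\in A_1$. Then $u'=u+\alpha(d'-d)$ is uniform on an interval of length $\lambda:=|d-d'|/s\geq1/s$. Every point within $\omega$ of this interval is within $2\lambda+2\omega\leq3\lambda$ of $a$. As $a$ is not crowded, $A$ has at most $3Ks\lambda$ such points. The conditional probability that $\dist(u',A)<\omega$ is thus at most $2\omega\cdot3Ks=1/2$.

Hence the $s$ classifiers $(\alpha,\beta)\mapsto\sign(\omega-\dist(\alpha d+\beta,A))$ pairwise disagree with probability $\gtrsim1$. By Lemma \ref{lem:haussler}, they shatter $B\gtrsim\log s$ points of $[1/s,2/s]\times[-4,3]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
We use three operations on affine combinations of feature maps.
\begin{itemize}
\item A continuous piecewise linear function of one variable with $b$ breakpoints is an affine combination of $b+2$ ReLU units. One layer with kernel $\mathtt K_1$ applies it pointwise. In particular, $t=\sigma(t)-\sigma(-t)$ carries a value through a layer.
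\item If $\iota\in\{0,1\}$ and $|t|\leq M$, one layer computes the product
\[
\iota t=\sigma\big(t-M(1-\iota)\big)-\sigma\big(-t-M(1-\iota)\big).
\]
Only finitely many inputs and labelings occur below, so a suitable $M$ always exists.
\item The kernel $\mathtt K_2$ turns a feature map into the constant map equal to its sum over $G$.
\end{itemize}

Take $w$, $x_0$ and $p_g$ from Lemma \ref{lem:thick}. For part (a), let $A:=\{p_g:g\in G\}$ and $s:=r$. For part (b), let $A:=\{1/s,\dots,1\}$. In both cases write $A=\{a_0<\dots<a_{s-1}\}$, and take $\omega$, $B$ and $(\alpha_i,\beta_i)$ from Lemma \ref{lem:hash}.

\paragraph{The inputs.}
For $1\leq j\leq J$, $1\leq\ell\leq T$ and $1\leq i\leq B$, put
\[
x_{j,\ell,i}:=x_0+\zeta\,(y_1,y_2,0,\dots,0),\qquad y_1:=(j-1)T+\ell+\frac{\beta_i+4}{14},\qquad y_2:=\alpha_i .
\]
Note that $(\beta_i+4)/14\in[0,1/2]$. We show that these $JTB$ inputs are shattered if $\zeta>0$ is small enough.

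\paragraph{Encoding a labeling.}
Fix a labeling. By Lemma \ref{lem:hash}, there are digits $d_{j,\ell}\in\{0,\dots,s-1\}$ such that $x_{j,\ell,i}$ has label $+1$ if and only if $\dist(\alpha_id_{j,\ell}+\beta_i,A)<\omega$. Let $\gamma\in(0,1]$ be at most a quarter of the smallest gap in $A$, and let $R:=1+\max_{a\in A}|a|$. Define
\[
z_{j,T+1}:=0,\qquad z_{j,t}:=a_{d_{j,t}}+\frac\gamma R\,z_{j,t+1}\quad(t=T,\dots,1).
\]
By induction, $|z_{j,t}|\leq R$. So $z_{j,t}$ is within $\gamma$ of $a_{d_{j,t}}$ and at least $3\gamma$ away from the other points of $A$.

Let $\varphi$ equal the identity on $[-\gamma,\gamma]$ and vanish outside $(-2\gamma,2\gamma)$. Let $\psi$ equal $0$ on $(-\infty,\gamma]$ and $1$ on $[2\gamma,\infty)$. Extend both by linear interpolation. Then
\begin{equation}\label{eq:shift}
z_{j,t+1}=\frac R\gamma\sum_{a\in A}\varphi(z_{j,t}-a),\qquad\alpha_id_{j,t}=\sum_{a\in A}\psi(z_{j,t}-a)\,\alpha_i ,
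\end{equation}
and every value of $\psi$ that occurs here is $0$ or $1$.

\paragraph{The network.}
The computation has four stages.

\emph{Stage 1} recovers $y_1$ and $y_2$. The first layer computes the feature maps
\[
P(g):=\ip w{f_x(g)}=\ip{gw}x,\qquad F_k(g):=\big(f_x(g)-x_0\big)_k/\zeta\quad(k=1,2).
\]
We have $F_k(I)=y_k$, and $P(g)\to p_g$ as $\zeta\to0$. Fix a trapezoidal function that equals $1$ near $p_I$ and $0$ near all other $p_g$. For small $\zeta$, it maps $P(g)$ to $\mathbf 1(g=I)$ on all our inputs. Multiplying by $F_k$ and summing over $G$ gives constant feature maps with the exact values $y_1$ and $y_2$. This stage uses $O(1)$ layers and $O(n)$ parameters.

\emph{Stage 2} selects the $j$-th code. The intervals $[(j-1)T+1,\,jT+1/2]$ are disjoint, and $y_1$ lies in the $j$-th one. Two piecewise linear functions of $y_1$, with at most $2J$ breakpoints each, therefore produce $z_{j,1}$ and $y':=\ell+(\beta_i+4)/14$. This takes one layer with $O(J)$ channels. We place it between two layers of bounded width, so that it costs $O(J)$ parameters.

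\emph{Stage 3} has rounds $t=1,\dots,T$, each with $O(1)$ layers. Round $t$ computes $z_{j,t+1}$ and $\alpha_id_{j,t}$ from $z_{j,t}$ and $y_2$ by \eqref{eq:shift}. It obtains $\mathbf 1(t=\ell)$ from $y'$ by a trapezoidal function that equals $1$ on $[t,t+1/2]$ and $0$ outside $(t-1/4,t+3/4)$. It then adds
\[
\mathbf 1(t=\ell)\big(\alpha_id_{j,t}+14(y'-t)-4\big)
\]
to a running total that starts at zero. After round $T$, the total is $u=\alpha_id_{j,\ell}+\beta_i$.

\emph{Stage 4} ends with a single channel holding the constant $\sum_{a\in A}\Lambda_\omega(u-a)\geq0$. The output of the network is
\begin{equation}\label{eq:ideal}
r\sum_{a\in A}\Lambda_\omega(\alpha_id_{j,\ell}+\beta_i-a).
\end{equation}
This is positive if the label of $x_{j,\ell,i}$ is $+1$, and zero otherwise.

\paragraph{The sums over $A$.}
It remains to implement the sums in Stages 3 and 4. In part (b), each summand gets $O(1)$ channels of its own, with $a$ absorbed into the biases. Each layer of these stages then has $O(s^2)$ parameters. The output is exactly \eqref{eq:ideal}, which proves (b).

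In part (a), we carry the feature map $P$ through all layers. The summand for $a=p_g$ is evaluated at position $g$, with $P(g)$ in place of $p_g$, and the sum is taken by $\mathtt K_2$. Each layer of Stages 3 and 4 then has $O(1)$ parameters. If $P(g)$ were equal to $p_g$, the output would be \eqref{eq:ideal}. Choose the weights of Stages 2--4 for this ideal case, so that they do not depend on $\zeta$. These stages are continuous in $P$, and they receive the exact values $y_1$ and $y_2$. Hence the output tends to \eqref{eq:ideal} as $\zeta\to0$.

Let $b_0$ be the smallest positive value of \eqref{eq:ideal} over all inputs and labelings. As there are finitely many of these, a single $\zeta>0$ makes all errors smaller than $b_0/2$. The threshold $b_0/2$ then realizes every labeling. The architecture does not depend on the labeling, which proves (a).
\end{proof}

\end{document}
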